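# Linear convergence of a subgradient projection method for the maximum feasible subsystem problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonmonotone subgradient projection method of Ye and Pong for the maximum feasible subsystem problem with respect to a set $C$. Let $C$ be a finite union of polyhedra, and let each set in the system be a finite union of halfspaces, hyperplanes or slabs. For logarithmic smoothing, we prove that every run converges, and that convergence is linear for all but finitely many values of the smoothing parameter. The system may be infeasible and degenerate, the level sets may be unbounded, and the linesearch memory is arbitrary. Examples show that exceptional parameters occur and that the linear rate can fail on a whole interval of parameters for subspaces of codimension two. For general closed sets, we prove sequential convergence under a Kurdyka–Łojasiewicz assumption, with the horizon cone condition of Ye and Pong replaced by a weaker one that all finite unions of polyhedra satisfy.

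## 1. Introduction

Given nonempty closed sets $C,D_1,\ldots,D_m\subseteq\mathbb R^n$, the maximum feasible subsystem problem with respect to $C$ is
$$
\max\Big\{\#I:\ I\subseteq\{1,\ldots,m\},\ \ C\cap\bigcap_{i\in I}D_i\ne\emptyset\Big\}. \tag{1.1}
$$
Ye and Pong [17] approximate it by a sequence of problems
$$
\min_{x\in C}\ \Psi(x):=\sum_{i=1}^m\psi\big(d_{D_i}^2(x)\big) \tag{1.2}
$$
with $\psi$ concave. Their computations use
$$
\psi_\epsilon(s):=\log(1+s/\epsilon),\qquad \epsilon\downarrow0. \tag{1.3}
$$
They solve (1.2) by a subgradient projection method, sGP$_{ls}$, whose linesearch has memory $M\ge0$. Under the horizon cone condition
$$
C^\infty\cap D_1^\infty\cap\cdots\cap D_m^\infty=\{0\}, \tag{1.4}
$$
they show that the iterates are bounded and cluster at stationary points. Their theorems on the whole sequence [17, Theorems 5.1 and 5.4] also require $M=0$, a Kurdyka–Łojasiewicz (KL) assumption, and either convex sets $D_i$ or $C=\mathbb R^n$. They verify the KL exponent $\frac12$, which gives a linear rate, for boundedly linearly regular convex collections [17, Theorem 5.2]. Such collections have a common point, so the value of (1.1) is then $m$. These three theorems do not cover the experiments in [17], which use $M=9$, a sparsity constraint, and systems designed to be infeasible.

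Much has since been proved about related methods. For upper-$\mathcal C^2$ objectives, criticality of cluster points is established in [2, 8], and sequential convergence on submanifolds under the KL property in [9]. Qian, Tao, Pan and Qi [13] and Liu, Mordukhovich and Shen [11] prove sequential convergence of descent methods with max-type linesearch. These results assume a cluster point, bounded iterates or a bounded level set, and their linear rates assume a KL exponent or a subregularity condition. For unions of convex sets, Alcantara and Lee [1] prove global convergence of projection methods under coercivity assumptions. Without coercivity, Bauschke and Tung [5] extend a theorem of Meshulam to show that sequences of relaxed projections onto polyhedra are bounded when the relaxation parameters stay away from $2$. Finally, Li and Pong [10] obtain the exponent $\frac12$ for many models built from polyhedral functions and quadratic or convex losses. The loss $\log(1+r^2/\epsilon)$ is neither quadratic nor convex.

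In this paper, we strengthen the sequential convergence theorems of [17] in two steps. Theorem 4.3 allows any $M$, allows $C$ and the $D_i$ to be nonconvex together, and replaces (1.4) by a weaker condition called *finite local complexity*. It contains [17, Theorems 5.1 and 5.4]. The memory is handled through a bound on the increase of the objective, an idea already used in [11, 13]. The new point in this step is that the level sets may be unbounded.

Our main result is Theorem 5.4. It concerns (1.3) when $C$ is a finite union of polyhedra and each $D_i$ is a finite union of halfspaces, hyperplanes or slabs. With no further assumption on the data, there is a finite set of parameters $\epsilon$ outside which:

- $\Psi+\delta_C$ has KL exponent $\frac12$;
- every run of sGP$_{ls}$ converges linearly;
- only $O(\log(1/\tau))$ steps are longer than $\tau$, uniformly over all runs starting in a given level set.

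This covers both classes of test problems in [17], even without the box constraint imposed there. The key step is to let $\epsilon$ be complex. For negative $\epsilon$, a theorem of Varchenko [16] excludes degenerate complex critical points. Chevalley's theorem then leaves only finitely many values of $\epsilon$ at which degeneracy can occur.

Section 2 collects preliminaries, and Section 3 gives the method and its descent properties. Sections 4 and 5 treat sequential and linear convergence. Section 6 contains examples that limit further extensions.

## 2. Notation and preliminaries

We follow the notation of [14]. For a closed set $S$, the distance function, projection, indicator function, limiting normal cone and horizon cone are $d_S$, $P_S$, $\delta_S$, $N_S$ and $S^\infty$. The limiting subdifferential is $\partial$, and $\mathbf B(x,r)$ is a closed ball. Recall that $x-\xi\in N_S(\xi)$ when $\xi\in P_S(x)$.

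A critical point of a smooth function on an affine space is *nondegenerate* if the Hessian on that space is nonsingular. On a one-point space, we count the point as a nondegenerate critical point.

Let $\Xi_\nu$ be the set of continuous concave functions $\phi:[0,\nu)\to\mathbb R_+$ with $\phi(0)=0$ and a continuous positive derivative on $(0,\nu)$.

**Definition 2.1 (KL function).** A proper closed function $F$ is a *KL function* if, for each $\bar z\in\operatorname{dom}\partial F$, there are $\nu>0$ and $\phi\in\Xi_\nu$ such that
$$
\phi'\big(F(z)-F(\bar z)\big)\operatorname{dist}(0,\partial F(z))\ge1
$$
for all $z$ near $\bar z$ with $0<F(z)-F(\bar z)<\nu$. It has *exponent* $\theta$ if $\phi$ can always be taken of the form $cs^{1-\theta}$.

A proper closed function that agrees locally with functions definable in an o-minimal structure is a KL function [4, Section 4]. Semialgebraic functions and the logarithm are definable in one such structure.

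**Lemma 2.2 (Uniformized KL property, [6, Lemma 6]).** *Let a KL function $F$ equal $F_*$ on a compact set $\Omega\subseteq\operatorname{dom}\partial F$. Then there are $\nu>0$, $\phi\in\Xi_\nu$ and a neighborhood of $\Omega$ on which $\phi'(F(z)-F_*)\operatorname{dist}(0,\partial F(z))\ge1$ whenever $0<F(z)-F_*<\nu$.*

If $F$ has exponent $\theta$, a finite cover of $\Omega$ shows that one can take $\phi(s)=cs^{1-\theta}$.

A subset of $\mathbb C^k$ is *constructible over* a subfield $\mathbb K\subseteq\mathbb C$ if it is a finite Boolean combination of zero sets of polynomials with coefficients in $\mathbb K$.

**Lemma 2.3 (Chevalley–Tarski, [12, Section 3.2]).** *A coordinate projection of a set constructible over $\mathbb K$ is constructible over $\mathbb K$.*

A constructible subset of $\mathbb C$ is finite or has finite complement. If it is finite, its elements are algebraic over $\mathbb K$.

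The last lemma is part of Varchenko's theorem on real hyperplane arrangements [16]. We include its short proof.

**Lemma 2.4.** *Let $p_j(z)=b_j^\top z+c_j$, $j=1,\ldots,N$, have real coefficients, and let the $b_j$ span $\mathbb R^k$. Suppose that $z\in\mathbb C^k$, that all $p_j(z)\ne0$, and that $\sum_j b_j/p_j(z)=0$. Then $z$ is real and $\sum_j b_jb_j^\top/p_j(z)^2$ is positive definite.*

*Proof.* Put $y=\operatorname{Im}z$. Multiplying the equation by $y^\top$ and taking imaginary parts gives $\sum_j(b_j^\top y)^2/|p_j(z)|^2=0$. Hence $y=0$, and all $p_j(z)^2$ are positive. ∎

## 3. The subgradient method and its descent properties

As in [17], $\Theta$ denotes the class of concave functions $\psi:\mathbb R_+\to\mathbb R_+$ that vanish at $0$, tend to infinity, and have a positive Lipschitz derivative on $\mathbb R_+$. We assume $\psi\in\Theta$ throughout and put $L:=m\psi'(0)$. A point $x\in C$ is *stationary* if
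$$
0\in2\sum_{i=1}^m\psi'\big(d^2_{D_i}(x)\big)\big(x-P_{D_i}(x)\big)+N_C(x).
$$

**Algorithm 1 (sGP$_{ls}$, [17]).** Fix $0<\alpha_{\min}<\alpha_{\max}$, $\eta\in(0,1)$, $\sigma>0$ and an integer $M\ge0$. Starting from $x^0\in C$, repeat the following for $t=0,1,\ldots$

1. Choose $\xi_i^t\in P_{D_i}(x^t)$ and $\alpha\in[\alpha_{\min},\alpha_{\max}]$. Set
$$
w_i^t=\psi'\big(d^2_{D_i}(x^t)\big),\qquad g^t=2\sum_iw_i^t(x^t-\xi_i^t),\qquad R_t=\max_{\max\{t-M,0\}\le j\le t}\Psi(x^j).
$$
2. Choose $u\in P_C(x^t-\alpha g^t)$. If $\Psi(u)>R_t-\frac\sigma2\|u-x^t\|^2$, replace $\alpha$ by $\eta\alpha$ and repeat this step.
3. Set $\alpha_t=\alpha$ and $x^{t+1}=u$.

A *run* is any sequence generated in this way, with arbitrary choices of the starting point, trial stepsizes and projections. We write
$$
\Psi_t=\Psi(x^t),\qquad \Delta_t=\|x^{t+1}-x^t\|,\qquad I_t=[R_{t+M+1},R_t],\qquad \gamma_t=R_t-R_{t+M+1}.
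$$

We first recall the majorization behind [17, Proposition 4.1]. Define
$$
Q_t(u):=\Psi_t+\sum_iw_i^t\big(\|u-\xi_i^t\|^2-\|x^t-\xi_i^t\|^2\big).
$$
Since $\psi$ is increasing and concave and $\sum_iw_i^t\le L$,
$$
\Psi(u)\le\sum_i\psi(\|u-\xi_i^t\|^2)\le Q_t(u)\le\Psi_t+\langle g^t,u-x^t\rangle+L\|u-x^t\|^2. \tag{3.1}
$$
Every $u\in P_C(x^t-\alpha g^t)$ satisfies $\langle g^t,u-x^t\rangle\le-\|u-x^t\|^2/(2\alpha)$. Thus any $\alpha\le(2L+\sigma)^{-1}$ is accepted and does not increase $\Psi$. In particular, the method is well defined and
$$
\alpha_t\ge\underline\alpha:=\min\{\alpha_{\min},\eta/(2L+\sigma)\}.
$$
We also have
$$
\Psi_{t+1}\le Q_t(x^{t+1})\le\Psi_t+L\Delta_t^2, \tag{3.2}
$$
$$
-g^t-\alpha_t^{-1}(x^{t+1}-x^t)\in N_C(x^{t+1}). \tag{3.3}
$$

**Proposition 3.1 (Descent over a window).** *There is $\kappa>1$, depending only on $L$, $\sigma$ and $M$, such that every run has the following properties.*

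*(a) The sequence $R_t$ is nonincreasing with a limit $\Psi_*\ge0$, and $\Delta_t^2\le\kappa\gamma_t$. Moreover, $\Delta_t\to0$ and $\Psi_t\to\Psi_*$.*

*(b) If a number $G_t$ satisfies*
$$
\Psi_{t+1}-L\Delta_t^2\le G_t\le\Psi_t+L\Delta_t^2, \tag{3.4}
$$
*then $|s-G_t|\le\kappa\gamma_t$ for all $s\in I_t$.*

*(c) The distances $d_{D_i}(x^t)$ are bounded, and every cluster point of $\{x^t\}$ is stationary.*

*Proof.* The linesearch gives $\Psi_{j+1}\le R_j-\frac\sigma2\Delta_j^2$. Hence $R_j$ is nonincreasing and $\gamma_j\to0$.

Put $\lambda=\sigma/(\sigma+2L)$. Add $1-\lambda$ times the linesearch inequality to $\lambda$ times (3.2). The terms in $\Delta_j^2$ cancel, leaving
$$
\Psi_{j+1}\le\lambda\Psi_j+(1-\lambda)R_j.
$$
Therefore $R_t-\Psi_{j+1}\ge\lambda(R_t-\Psi_j)$ for $j\ge t$. Since $R_{t+M+1}$ is the largest of $\Psi_{t+1},\ldots,\Psi_{t+M+1}$, we obtain
$$
\tfrac\sigma2\Delta_t^2\le R_t-\Psi_{t+1}\le\lambda^{-M}\gamma_t.
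$$
Under (3.4), every $s\in I_t$ satisfies
$$
|s-G_t|\le\gamma_t+|R_t-G_t|\le\gamma_t+(R_t-\Psi_{t+1})+L\Delta_t^2.
$$
This proves (a) and (b) with $\kappa=1+\lambda^{-M}(1+2(L+1)/\sigma)$.

The distances are bounded because $\psi(d_{D_i}^2(x^t))\le\Psi_0$. If a subsequence of $\{x^t\}$ tends to $\bar x$, then along a further subsequence $\xi_i^t\to\bar\xi_i\in P_{D_i}(\bar x)$ for all $i$. Taking limits in (3.3) proves (c). ∎

Each $I_j$ is the union of $M+1$ consecutive intervals $[R_{k+1},R_k]$. Consequently, for every measurable $f\ge0$,
$$
\sum_{j\ge t}\int_{I_j}f(s)\,ds\le(M+1)\int_{\Psi_*}^{R_t}f(s)\,ds. \tag{3.5}
$$

## 4. Global sequential convergence of sGP$_{ls}$ with $M\ge0$

### 4.1. Replacing the horizon cone condition

The next condition says that each relevant local configuration of the sets also occurs, after a translation, in a bounded region. The notion and its name are adapted from the theory of aperiodic point sets [18].

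**Definition 4.1.** The collection $\{C,D_1,\ldots,D_m\}$ has *finite local complexity* if, for each $\rho>0$, there is $\bar\rho>0$ with the following property. For every $x\in C$ with $\max_id_{D_i}(x)\le\rho$, some $y\in\mathbf B(0,\bar\rho)$ satisfies
$$
(S-x)\cap\mathbf B(0,\rho)=(S-y)\cap\mathbf B(0,\rho)\qquad\text{for }S=C,D_1,\ldots,D_m. \tag{4.1}
$$

**Proposition 4.2.** *Each of the following implies finite local complexity.*

*(a) Condition (1.4) holds.*

*(b) Each set is a finite union of sets $P+K$, with $P$ a polyhedron and $K$ compact.*

*(c) Each set is a finite union of sets $\{x\in P: x_k\in\mathbb Z\text{ for }k\in J\}$, with $P$ a rational polyhedron and $J\subseteq\{1,\ldots,n\}$.*

*Proof.* In case (a), the points $x$ in Definition 4.1 form a bounded set. Otherwise, normalizing an unbounded sequence of them would produce a unit vector in all the horizon cones. We can therefore take $y=x$.

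In cases (b) and (c), let $p_j\le0$, $j=1,\ldots,N$, be all the affine inequalities describing the polyhedra. Let $\rho'$ be $\rho$ plus the largest norm of a point in a compact summand, with $\rho'=\rho$ in case (c). Choose $\beta>\rho'\max_j\|\nabla p_j\|$. Given $x$, let $Y$ be the set of solutions $y$ of
$$
\begin{cases}
p_j(y)=p_j(x)&\text{if }|p_j(x)|\le\beta,\\
p_j(y)\ge\beta&\text{if }p_j(x)>\beta,\\
p_j(y)\le-\beta&\text{if }p_j(x)<-\beta.
\end{cases}
$$
Then $x\in Y$. For $y\in Y$ and $\|z\|\le\rho'$, the numbers $p_j(x+z)$ and $p_j(y+z)$ have the same sign. Thus (4.1) holds for every $y\in Y$ in case (b), and for every $y\in Y\cap(x+\mathbb Z^n)$ in case (c).

As $x$ varies, the system has finitely many possible coefficient matrices and bounded right-hand sides. Each minimal face of $Y$ is the solution set of a subsystem taken with equality. Its point of least norm is therefore bounded independently of $x$. The polyhedron $Y$ is the convex hull of these points plus its recession cone [15, Chapter 8].

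Only finitely many recession cones occur. Fix finitely many generators $v_k$ for each, taking them integral in case (c). We can write $x=y_0+\sum_k\mu_kv_k$ with $\mu_k\ge0$ and with $y_0\in Y$ bounded independently of $x$. Then $y=x-\sum_k\lfloor\mu_k\rfloor v_k$ lies in $Y$, is bounded independently of $x$, and satisfies (4.1). ∎

### 4.2. Convergence of the whole sequence

Define a differentiable convex function $\chi$ by $\chi(s)=-\psi(s)$ for $s\ge0$ and $\chi(s)=s^2-\psi'(0)s$ for $s<0$. Let $\chi^*$ be its conjugate. Adding $\delta_C$ to the potential function of [17] gives
$$
\mathfrak M_C(x,\xi,u):=\delta_C(x)+\sum_{i=1}^m\big[\chi^*(u_i)-u_i\|x-\xi_i\|^2+\delta_{D_i}(\xi_i)\big].
$$

**Theorem 4.3.** *Let $\{C,D_1,\ldots,D_m\}$ have finite local complexity, and let $M\ge0$. Suppose that either*

*(i) $F:=\mathfrak M_C$ is a KL function, or*

*(ii) each $D_i$ is convex and $F:=\Psi+\delta_C$ is a KL function.*

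*Then every run satisfies $\sum_t\Delta_t<\infty$ and converges to a stationary point $x^*$. If $F$ has exponent $\frac12$, convergence is R-linear. If $F$ has exponent $\theta\in(\frac12,1)$, then $\|x^t-x^*\|=O(t^{-(1-\theta)/(2\theta-1)})$.*

*Proof.* **Step 1: a subgradient bound.** We find points $z^t$ and a constant $b>0$ such that $G_t:=F(z^t)$ satisfies (3.4) and
$$
\operatorname{dist}(0,\partial F(z^t))\le b\Delta_t. \tag{4.2}
$$

In case (i), take $z^t=(x^{t+1},\xi^t,-w^t)$. With $s_i=\|x^t-\xi_i^t\|^2$ we have $-w_i^t=\chi'(s_i)$. Hence
$$
\chi^*(-w_i^t)=\psi(s_i)-w_i^ts_i,\qquad s_i\in\partial\chi^*(-w_i^t).
$$
Thus $G_t=Q_t(x^{t+1})$, and (3.4) follows from (3.2).

The function $F$ is the sum of a smooth function and a separable one. By [14, Exercise 8.8 and Proposition 10.5], (3.3) and $x^t-\xi_i^t\in N_{D_i}(\xi_i^t)$, the set $\partial F(z^t)$ contains the vector whose $x$-, $\xi_i$- and $u_i$-components are
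$$
\Big(2\sum_iw_i^t-\frac1{\alpha_t}\Big)(x^{t+1}-x^t),\qquad 2w_i^t(x^t-x^{t+1}),\qquad \|x^t-\xi_i^t\|^2-\|x^{t+1}-\xi_i^t\|^2.
$$
All three are $O(\Delta_t)$ by Proposition 3.1 and $\alpha_t\ge\underline\alpha$.

In case (ii), take $z^t=x^{t+1}$, so that $G_t=\Psi_{t+1}$ satisfies (3.4). Here $\Psi$ is continuously differentiable and $g^t=\nabla\Psi(x^t)$. By (3.3),
$$
g^{t+1}-g^t-\alpha_t^{-1}(x^{t+1}-x^t)\in\partial F(z^t).
$$
The maps $x\mapsto x-P_{D_i}(x)$ are nonexpansive and are bounded along the run. Since $r\mapsto\psi'(\|r\|^2)r$ is Lipschitz on bounded sets, (4.2) follows.

**Step 2: translation into a bounded set.** Choose
$$
\rho>\sup_t\big(\Delta_t+\max_id_{D_i}(x^t)\big).
$$
Let $y^t$ be the point that Definition 4.1 assigns to $x^{t+1}$. Form $\hat z^t$ from $z^t$ by adding $y^t-x^{t+1}$ to the $x$-component and, in case (i), to every $\xi_i$-component. The sequence $\{\hat z^t\}$ is bounded.

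By (4.1), the functions $F(z^t+\cdot)$ and $F(\hat z^t+\cdot)$ agree near the origin. In case (i), this holds because $\|\xi_i^t-x^{t+1}\|<\rho$ and the differences $x-\xi_i$ are unchanged. In case (ii), it holds because points close to $x^{t+1}$ have their projections onto $D_i$ inside $\mathbf B(x^{t+1},\rho)$, and likewise for $y^t$. Therefore
$$
F(\hat z^t)=G_t\to\Psi_*,\qquad \partial F(\hat z^t)=\partial F(z^t).
$$

Let $\Omega$ be the compact set of cluster points of $\{\hat z^t\}$. The function $F$ is continuous along every convergent subsequence of $\{\hat z^t\}$. Indeed, the sets are closed, $\Psi$ is continuous, and the closed convex function $\chi^*$ is continuous relative to the compact interval $\chi'([0,\rho^2])\subseteq\operatorname{dom}\chi^*$. It follows that $F=\Psi_*$ and $0\in\partial F$ on $\Omega$. Lemma 2.2 now gives $\phi\in\Xi_\nu$ such that, for all large $t$,
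$$
G_t>\Psi_*\quad\Longrightarrow\quad b\Delta_t\,\phi'(G_t-\Psi_*)\ge1. \tag{4.3}
$$

**Step 3: summation.** Put $e_t=R_t-\Psi_*$ and $\omega(v)=b\phi'(v/2)+\sqrt{2/v}$. Let $t$ be so large that (4.3) holds and $e_t<\nu$. Take $s\in I_t$ with $v:=s-\Psi_*>0$.

If $G_t-\Psi_*\ge v/2$, then (4.3) gives $1\le b\sqrt{\kappa\gamma_t}\,\phi'(v/2)$. Otherwise $v/2\le s-G_t\le\kappa\gamma_t$ by Proposition 3.1(b). In both cases,
$$
1\le\sqrt{\kappa\gamma_t}\;\omega(s-\Psi_*). \tag{4.4}
$$
Integration over $I_t$ yields
$$
\Delta_t\le\sqrt{\kappa\gamma_t}\le\kappa\int_{I_t}\omega(s-\Psi_*)\,ds,
$$
which also holds when $\gamma_t=0$. By (3.5),
$$
\sum_{j\ge t}\Delta_j\le2\kappa(M+1)\big[b\phi(e_t/2)+\sqrt{2e_t}\,\big]. \tag{4.5}
$$
The run thus has finite length, and its limit is stationary by Proposition 3.1(c).

The rates follow as in [3]. If some $e_t$ vanishes, the run is eventually constant. Otherwise, (4.4) with $s=R_t$ gives $e_t^{2\theta}\le c(e_t-e_{t+M+1})$ for some $c>0$ and all large $t$. For $\theta=\frac12$, this makes $e_t$ decay geometrically. For $\theta>\frac12$, convexity gives
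$$
e_{t+M+1}^{1-2\theta}-e_t^{1-2\theta}\ge(2\theta-1)/c,
$$
so $e_t=O(t^{-1/(2\theta-1)})$. Finally, (4.5) shows that $\|x^t-x^*\|=O(e_t^{1-\theta})$. ∎

**Corollary 4.4.** *Suppose that all the sets are finite unions of polyhedra, or that all are as in Proposition 4.2(c). If $\psi\in\Theta$ is definable in an o-minimal structure, then every run has finite length and converges to a stationary point.*

*Proof.* The collection has finite local complexity, and each set meets each ball in a semialgebraic set. Conjugation preserves definability, so $\mathfrak M_C$ is locally definable and hence a KL function. ∎

The corollary covers both smoothing functions of [17], namely (1.3) and $s/(s+\epsilon)+\epsilon s$.

## 5. Linear convergence of sGP$_{ls}$ for logarithmic smoothing

A *slab* is a set $\{x:\langle a,x\rangle\in J\}$, where $\|a\|=1$ and $J$ is a nonempty closed interval. Halfspaces and hyperplanes are slabs. Throughout this section, $C$ is a finite union of polyhedra, each $D_i$ is a finite union of slabs, and $\psi=\psi_\epsilon$. Thus $L=m/\epsilon$. Set
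$$
h_\epsilon(r):=\sum_{i=1}^m\log(1+r_i^2/\epsilon),\qquad r\in\mathbb R^m.
$$

### 5.1. Nondegeneracy on affine spaces

**Lemma 5.1.** *For every affine space $V\subseteq\mathbb R^m$, the set $E_V$ of $\epsilon>0$ for which $h_\epsilon|_V$ has a degenerate critical point is finite. If $V$ is defined over the real algebraic numbers, then $E_V$ consists of algebraic numbers.*

*Proof.* We may assume that $k=\dim V\ge1$. Parametrize $V$ bijectively by $r_i(z)=b_i^\top z+c_i$, $z\in\mathbb R^k$. The vectors $b_i$ then span $\mathbb R^k$.

Let $Z$ be the set of $(z,\epsilon)\in\mathbb C^k\times\mathbb C$ such that $r_i(z)^2+\epsilon\ne0$ for all $i$ and
$$
\sum_i\frac{2r_i(z)}{r_i(z)^2+\epsilon}\,b_i=0,\qquad
\det\sum_i\frac{2(\epsilon-r_i(z)^2)}{(r_i(z)^2+\epsilon)^2}\,b_ib_i^\top=0. \tag{5.1}
$$
For real $z$ and $\epsilon>0$, these equations say that $r(z)$ is a degenerate critical point of $h_\epsilon|_V$. Hence $E_V$ is contained in the projection $\hat E$ of $Z$ onto the last coordinate. Clearing denominators shows that $Z$ is constructible. By Lemma 2.3, $\hat E$ is finite or has finite complement in $\mathbb C$.

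We show that $\hat E$ contains no negative real number. If $\epsilon=-\tau^2$ with $\tau>0$, then
$$
\frac{2r}{r^2+\epsilon}=\frac1{r-\tau}+\frac1{r+\tau},\qquad
\frac{2(\epsilon-r^2)}{(r^2+\epsilon)^2}=-\frac1{(r-\tau)^2}-\frac1{(r+\tau)^2}.
$$
Apply Lemma 2.4 to the $2m$ real affine functions $r_i\pm\tau$. At every complex solution of the first equation in (5.1), the matrix in the second equation is real and negative definite. Its determinant is nonzero, so $\epsilon\notin\hat E$.

The complement of $\hat E$ is therefore infinite, and $\hat E$ is finite. For the last assertion, choose the $b_i$ and $c_i$ algebraic. Then $\hat E$ is a finite set constructible over the algebraic numbers. ∎

### 5.2. An error bound for the objective values

We now reduce (1.2) to finitely many affine spaces. Let $\mathcal L_i$ consist of the zero function and the functions $\langle a,\cdot\rangle-\beta$, where $\{x:\langle a,x\rangle\in J\}$ is one of the slabs forming $D_i$ and $\beta$ is a finite endpoint of $J$. Put $\mathcal L=\mathcal L_1\times\cdots\times\mathcal L_m$.

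Each $\ell\in\mathcal L$ is an affine map from $\mathbb R^n$ to $\mathbb R^m$, and we write $f_\ell=h_\epsilon\circ\ell$. The second derivative of $\log(1+r^2/\epsilon)$ has absolute value at most $2/\epsilon$, so $\nabla f_\ell$ is $2L$-Lipschitz.

Fix an inequality description of each polyhedron forming $C$. Let $\mathcal A$ be the finite family of nonempty affine spaces obtained by turning some inequalities of one description into equations and discarding the rest. Define
$$
E:=\bigcup_{\ell\in\mathcal L,\ A\in\mathcal A}E_{\ell(A)}. \tag{5.2}
$$
By Lemma 5.1, $E$ is finite.

**Lemma 5.2.** *(a) Given $x\in\mathbb R^n$ and $\xi_i\in P_{D_i}(x)$, there is $\ell\in\mathcal L$ with*
$$
f_\ell(x)=\Psi(x),\qquad \nabla f_\ell(x)=2\sum_i\psi'\big(d^2_{D_i}(x)\big)(x-\xi_i),
$$
*and such that, for all $u\in\mathbb R^n$,*
$$
\Psi(u)-L\|u-x\|^2\le f_\ell(u)\le\sum_i\psi(\|u-\xi_i\|^2). \tag{5.3}
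$$

*(b) If $x\in C$ and $\zeta\in N_C(x)$, then some $A\in\mathcal A$ satisfies $x\in A$ and $\zeta\perp A-A$.*

*Proof.* (a) If $x\in D_i$, take $\ell_i=0$. Otherwise $\xi_i$ is the projection of $x$ onto a bounding hyperplane $\{\ell_i=0\}\subseteq D_i$ of one of the slabs. In both cases,
$$
x-\xi_i=\ell_i(x)\nabla\ell_i,\qquad d_{D_i}(x)=|\ell_i(x)|,
$$
$$
d^2_{D_i}(u)\le\ell_i(u)^2+\|u-x\|^2,\qquad |\ell_i(u)|\le\|u-\xi_i\|.
$$
The claims follow because $\psi$ is increasing and $(1/\epsilon)$-Lipschitz.

(b) First let $\zeta$ be a regular normal. Choose a polyhedron of $C$ containing $x$, and let $A$ be defined by its inequalities active at $x$. Near $x$ we have $A\subseteq C$, so $\zeta\perp A-A$. A limiting normal is a limit of regular normals, and we pass to a subsequence along which $A$ is constant. ∎

**Proposition 5.3 (Error bound).** *Let $\epsilon\in(0,\infty)\setminus E$ and $\Lambda>0$. There are a nonempty finite set $\Gamma\subset\mathbb R$ and $c>0$ such that*
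$$
d_\Gamma\big(f_\ell(x)\big)\le c\operatorname{dist}^2\big(0,\nabla f_\ell(x)+N_C(x)\big) \tag{5.4}
$$
*for all $\ell\in\mathcal L$ and $x\in C$ with $f_\ell(x)\le\Lambda$.*

*Proof.* Fix $\ell\in\mathcal L$ and $A\in\mathcal A$. Put $V=\ell(A)$, $T=A-A$ and $W=V-V$. The set $K=\{r\in V:h_\epsilon(r)\le\Lambda\}$ is compact. The critical points of $h_\epsilon|_V$ are nondegenerate and hence isolated, so finitely many lie in $K$. Let $\Gamma$ consist of $0$ and their critical values, collected over all pairs $(\ell,A)$.

Near such a critical point $\bar r$, Taylor's formula and nondegeneracy give, for $r\in V$,
$$
|h_\epsilon(r)-h_\epsilon(\bar r)|=O(\|r-\bar r\|^2),\qquad \|r-\bar r\|=O(\|P_W\nabla h_\epsilon(r)\|).
$$
On the rest of $K$, the norm of $P_W\nabla h_\epsilon$ is bounded away from zero, while $d_\Gamma(h_\epsilon(r))\le\Lambda$. Hence there is $c'>0$ with
$$
d_\Gamma\big(h_\epsilon(r)\big)\le c'\|P_W\nabla h_\epsilon(r)\|^2\qquad(r\in K).
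$$

Let $B$ be the linear part of $\ell$. Since $BT=W$, the kernel of $P_TB^\top$ is $W^\perp$. Thus there is $c''>0$ with $\|P_Ww\|\le c''\|P_TB^\top w\|$ for all $w\in\mathbb R^m$.

Now let $x\in A$ satisfy $f_\ell(x)\le\Lambda$, and let $\zeta\perp T$. Since $\nabla f_\ell(x)=B^\top\nabla h_\epsilon(\ell(x))$,
$$
d_\Gamma\big(f_\ell(x)\big)\le c'(c'')^2\|P_T\nabla f_\ell(x)\|^2\le c'(c'')^2\|\nabla f_\ell(x)+\zeta\|^2.
$$
Take the largest constant over the finitely many pairs $(\ell,A)$ and apply Lemma 5.2(b). ∎

### 5.3. The KL exponent and the linear rate

**Theorem 5.4 (Main theorem).** *Let $C$ be a nonempty finite union of polyhedra, let each $D_i$ be a nonempty finite union of slabs, and let $\psi(s)=\log(1+s/\epsilon)$. Fix any parameters of Algorithm 1, including any $M\ge0$.*

*For every $\epsilon>0$, every run has finite length and converges to a stationary point $x^*$. Moreover, there is a finite set $E\subset(0,\infty)$, depending only on $C,D_1,\ldots,D_m$, such that the following hold for each positive $\epsilon\notin E$.*

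*(a) The function $\Psi+\delta_C$ is a KL function with exponent $\frac12$.*

*(b) For each $\Lambda>0$, there is $q\in(0,1)$ such that every run with $\Psi(x^0)\le\Lambda$ satisfies $\|x^t-x^*\|=O(q^t)$.*

*(c) For each $\Lambda>0$, there is $c_\Lambda>0$ such that every run with $\Psi(x^0)\le\Lambda$ satisfies*
$$
\#\{t:\|x^{t+1}-x^t\|>\tau\}\le c_\Lambda\log(1+\Lambda/\tau^2)\qquad\text{for all }\tau>0
$$
*and has length at most $\pi c_\Lambda\sqrt\Lambda$.*

*If the sets are described by linear inequalities with algebraic coefficients, then $E$ consists of algebraic numbers.*

*Proof.* Convergence for every $\epsilon>0$ is Corollary 4.4. Take $E$ from (5.2). For algebraic data, the normalized normal vectors are algebraic, and every $\ell(A)$ is defined over the real algebraic numbers. The last assertion thus follows from Lemma 5.1. Now fix $\epsilon\notin E$.

(a) We claim that, for each $v\in\partial(\Psi+\delta_C)(x)$, some $\ell\in\mathcal L$ satisfies
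$$
f_\ell(x)=\Psi(x),\qquad v\in\nabla f_\ell(x)+N_C(x).
$$
For a regular subgradient, take $\ell$ from Lemma 5.2(a). The smooth function $f_\ell+L\|\cdot-x\|^2$ majorizes $\Psi$ and agrees with it at $x$. Hence $v-\nabla f_\ell(x)$ is a regular normal to $C$. For a limiting subgradient, take limits along a subsequence on which $\ell$ is constant.

Fix $\bar x\in C$ and apply Proposition 5.3 at the level $\Psi(\bar x)+1$. Choose $\nu\in(0,1)$ such that $\Gamma$ does not meet $(\Psi(\bar x),\Psi(\bar x)+2\nu)$. For $x\in C$ with $0<\Psi(x)-\Psi(\bar x)<\nu$, the claim gives
$$
\Psi(x)-\Psi(\bar x)\le d_\Gamma(\Psi(x))\le c\operatorname{dist}^2\big(0,\partial(\Psi+\delta_C)(x)\big).
$$
This proves (a).

(b) Let $\Psi_0\le\Lambda$. Choose $\ell^t$ for $(x^t,\xi^t)$ by Lemma 5.2(a), and put $G_t=f_{\ell^t}(x^{t+1})$. By (5.3), (3.1) and (3.2), this number satisfies (3.4). The linesearch gives $\Delta_t^2\le2\Lambda/\sigma$, so
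$$
G_t\le\Lambda(1+2L/\sigma).
$$
Take $\Gamma$ and $c$ from Proposition 5.3 at this level.

Since $g^t=\nabla f_{\ell^t}(x^t)$, relation (3.3) gives
$$
\operatorname{dist}\big(0,\nabla f_{\ell^t}(x^{t+1})+N_C(x^{t+1})\big)\le(2L+\underline\alpha^{-1})\Delta_t.
$$
Combining this with (5.4) and Proposition 3.1(a), (b), we obtain
$$
d_\Gamma(s)\le c_1\gamma_t\qquad\text{for all }t\ge0\text{ and }s\in I_t. \tag{5.5}
$$
Here $c_1=\kappa\big(1+c(2L+\underline\alpha^{-1})^2\big)>1$ does not depend on the run.

Letting $t\to\infty$ in (5.5) shows that $\Psi_*\in\Gamma$. As $\Gamma$ is finite, $d_\Gamma(R_t)$ equals $e_t:=R_t-\Psi_*$ for large $t$. Then (5.5) gives
$$
e_{t+M+1}\le(1-c_1^{-1})e_t.
$$
Since $\Delta_t^2\le\kappa e_t$, we have $\Delta_t=O(q^t)$ with $q=(1-c_1^{-1})^{1/(2M+2)}$. Summing the remaining steps proves (b).

(c) If $\Delta_t>\tau$, then $\tau^2<\kappa\gamma_t\le c_1\gamma_t$. By (5.5), $d_\Gamma(s)+\tau^2\le2c_1\gamma_t$ on $I_t$, and so
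$$
\int_{I_t}\frac{ds}{d_\Gamma(s)+\tau^2}\ge\frac1{2c_1}.
$$
Summing over these $t$ and using (3.5), we find
$$
\begin{aligned}
\#\{t:\Delta_t>\tau\}
&\le2c_1(M+1)\sum_{v\in\Gamma}\int_0^\Lambda\frac{ds}{|s-v|+\tau^2}\\
&\le4c_1(M+1)\,\#\Gamma\,\log(1+\Lambda/\tau^2).
\end{aligned}
$$
The length bound follows from
$$
\sum_t\Delta_t=\int_0^\infty\#\{t:\Delta_t>\tau\}\,d\tau,\qquad
\int_0^\infty\log(1+\Lambda/\tau^2)\,d\tau=\pi\sqrt\Lambda.\qquad∎
$$

**Remark 5.5.** Since $E$ is finite, (a)–(c) hold for all sufficiently small $\epsilon$. They therefore hold for all but finitely many subproblems along any schedule $\epsilon_k\downarrow0$. With the transcendental schedule $\epsilon_k=\exp(-k)$, they hold for every subproblem of every rational instance. The constants depend on the data, on $\epsilon$ and on the parameters of the method. We do not claim that they are polynomially bounded.

## 6. Examples on the sharpness of the assumptions

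The first example is the familiar one of an unattained gap. It shows that Theorem 4.3 needs some condition at infinity.

**Example 1.** Let $m=1$, $C=\mathbb R\times\{0\}$ and $D_1=\{x\in\mathbb R^2:x_1>0,\ x_1x_2\ge1\}$. These sets are convex and semialgebraic, so the KL assumptions hold for (1.3). A stationary point would minimize the convex function $d_{D_1}^2$ on $C$, but the infimum $0$ is not attained. By Proposition 3.1(c), every run satisfies $\|x^t\|\to\infty$.

The other two examples use a standard invariant cone argument.

**Lemma 6.1.** *Let $C$ be affine and each $D_i$ convex. Suppose that $f=\Psi|_C$ is analytic near a strict local minimizer $\bar x$ at which its Hessian $H$ is singular. Then, for every sufficiently small constant stepsize, some run converges to $\bar x$ with $\|x^t-\bar x\|^{1/t}\to1$.*

*Proof.* Translate $\bar x$ to $0$ and work in the subspace $C$. Take $\alpha\le(2L+\sigma)^{-1}$ with $\alpha\|H\|<1$. The iteration is then $x^{t+1}=T(x^t)$ with $T(x)=x-\alpha\nabla f(x)$, and $f$ does not increase.

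The derivative of $T$ at $0$ is the identity on $N=\ker H$ and has norm $q_0<1$ on $N^\perp$. On the cone $\mathcal K=\{x\ne0:\|P_{N^\perp}x\|\le\|P_Nx\|\}$, we therefore have, as $x\to0$,
$$
P_NT(x)=P_Nx+o(\|P_Nx\|),\qquad \|P_{N^\perp}T(x)\|\le(q_0+o(1))\|P_Nx\|.
$$
Thus $T(\mathcal K\cap U)\subseteq\mathcal K$ for a small closed ball $U$ around $0$. By strict minimality and the Łojasiewicz inequality, we may assume that $0$ is the only minimizer and the only critical point of $f$ in $U$.

Choose a smaller open ball $U'$ around $0$ with $T(U')\subseteq U$. Start at $x^0\in\mathcal K\cap U'$ with $f(x^0)<\min_{U\setminus U'}f$. The run stays in $\mathcal K\cap U'$ and converges to $0$ by Proposition 3.1(c). Since $\|P_Nx^{t+1}\|/\|P_Nx^t\|\to1$, the claim follows. ∎

**Example 2 (Exceptional parameters occur).** Let $a>0$, $C=\mathbb R$, $D_1=(-\infty,-a]$ and $D_2=[a,\infty)$. Use (1.3) with $\epsilon=a^2$. For $|x|<a$,
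$$
\Psi(x)=\log(4+x^4/a^4).
$$
No KL exponent below $\frac34$ holds at $0$, and Lemma 6.1 gives runs that do not converge linearly. Thus every positive $\epsilon$ is exceptional for some pair of halfspaces.

**Example 3 (Slabs cannot be replaced by polyhedra).** Write $x=(r_1,r_2,r_3,r_4)\in(\mathbb R^2)^4$. Let $D_i=\{x:r_i=0\}$, a subspace of codimension two, and let $C$ be the affine space
$$
C=\{x:\ r_1-r_2=2(y-1,1),\ \ r_3-r_4=2(y+1,1)\ \text{ for some }y\in\mathbb R\}.
$$
On $C$, the parameter $y$ is an affine function of $x$. Use (1.3) with any $\epsilon\in(0,1)$. For $u,v\in\mathbb R^2$,
$$
(\|u\|^2+\epsilon)(\|v\|^2+\epsilon)=\epsilon\|u-v\|^2+(\langle u,v\rangle+\epsilon)^2+\det(u,v)^2.
$$
If $u-v=2a$ with $\|a\|\ge1$, the last two terms vanish exactly when
$$
u=(\mu+1)a,\qquad v=(\mu-1)a,\qquad \mu=\pm\sqrt{1-\epsilon/\|a\|^2}.
$$
Apply this to the pairs $(r_1,r_2)$ and $(r_3,r_4)$. Since $((y-1)^2+1)((y+1)^2+1)=y^4+4$,
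$$
\Psi(x)\ge\log\big(16\epsilon^{-2}(y^4+4)\big)\qquad(x\in C), \tag{6.1}
$$
with equality exactly on four analytic curves parametrized by $y$. Hence $\Psi|_C$ has exactly four global minimizers, at $y=0$.

Along each curve, the objective exceeds its minimum by $\log(1+y^4/4)$, so the Hessian at the minimizer is singular. The difference of the two sides of (6.1) is minimal on the curves, so their gradients on $C$ agree there and have norm $O(|y|^3)$. Thus no KL exponent below $\frac34$ holds, and Lemma 6.1 gives runs that do not converge linearly. Parts (a) and (b) of Theorem 5.4 therefore fail for this one collection at every $\epsilon\in(0,1)$, although all runs converge by Corollary 4.4.
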